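\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\tr}{\operatorname{tr}}

\title{Failure of wavenumber robustness for Restricted Additive Schwarz with
impedance transmission conditions on fixed decompositions in 3-d}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
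\maketitle

\begin{abstract}
On a fixed decomposition with generous overlap, the Optimised Restricted Additive
Schwarz (ORAS) method for the Helmholtz equation is often observed to need a number
of iterations that is bounded independently of the wavenumber $k$. We prove that
this can fail in 3-d, even with GMRES acceleration. We consider a box cut into
overlapping columns, and tensor-product finite elements of any fixed degree on
uniform meshes with $hk$ below a small constant. We assume that the columns are long
enough, or that their end faces absorb weakly enough. For uniform checkerboards of
columns, each extended by a quarter of its width, and the original $0$--$1$ weights,
we show that for every large $k$ there is an initial error that GMRES reduces by at
most a fixed factor in $ck^{1/3}/\log(1/h)$ steps. This includes the interior
impedance problem on a cube cut into $N\times N$ columns, for every sufficiently
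large fixed $N$. For one decomposition into three columns, no Lipschitz partition of
unity that is constant along the columns restores robustness: at least $c\log k$
steps are needed, and at least $ck^{1/3}$ if each weight vanishes near the interior
boundary of its subdomain. The cause is a family of spurious waves that live in the
overlaps and are amplified where three or more subdomains meet.
\end{abstract}

\section{Introduction}

Restricted Additive Schwarz \cite{CaSa} with impedance conditions on the subdomain
boundaries, known as ORAS \cite{StGaTh,KiSa}, is one of the standard parallel
preconditioners for the high-frequency Helmholtz equation. Much of its appeal comes
from an experimental observation: for a fixed decomposition with generous overlap,
the iteration count does not appear to grow with $k$ \cite{GGS21,GGGLS}. Gong, Graham
and Spence \cite{GGS} gave the first convergence analysis of ORAS. It concerns strips
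in 2-d, and leaves open whether the observation holds for decompositions with cross
points.

In this paper we show that in 3-d it does not hold in general. The domain and the
subdomains in our examples are boxes, the coefficients are constant, and the mesh may
have a fixed (large) number of points per wavelength or be much finer.

The mechanism is as follows. In an overlap, the difference of two local iterates
solves the homogeneous Helmholtz equation. If this difference travels almost parallel
to an edge of the decomposition, then it meets all the nearby interfaces at almost
grazing incidence, where the impedance condition absorbs very little. Where only two
subdomains overlap, its energy cannot increase. Where three or more overlap, the
exchange of data through the partition of unity can amplify it. We show that when
this gain exceeds the losses, no polynomial of low degree can damp the error.

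\subsection{The Helmholtz problem, its discretisation, and ORAS}

Let $D$ and $D_1,D_2,\ldots\subset D$ be finitely many open axis-parallel rectangles
with vertices in $\Z^2$, and let $\Gamma_j$ be the closure of $\partial D_j\cap D$.
For a positive integer $H$, let $\Omega=D\times(0,H)$ and $\Omega_j=D_j\times(0,H)$.
For $O=\Omega$ or $O=\Omega_j$, set
\[
a_O(u,v)=\int_O\big(\nabla u\cdot\overline{\nabla v}-k^2u\overline v\big)
-\ri k\int_{\partial O}\widetilde\beta\,u\overline v ,
\]
where $\widetilde\beta=\beta$ on the planes $x_3=0$ and $x_3=H$, and
$\widetilde\beta=1$ elsewhere. We assume that $\beta\in(0,1/2]\cup\{1\}$. The case
$\beta=1$ is the interior impedance problem of \cite{GGS}, and small $\beta$
describes nearly rigid end faces.

The mesh consists of cubes of side $h$, with $1/h\in\mathbb N$. The space $V$ consists
of the continuous functions that on each cube are polynomials of degree at most $p$
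in each variable. We use a tensor-product Lagrange basis whose nodes include the mesh
vertices. Let $V_j$ be the restriction of $V$ to $\Omega_j$, and let $\cA:V\to V'$ and
$\cA_j:V_j\to V_j'$ be the operators of $a_\Omega$ and $a_{\Omega_j}$. These are
invertible when $hk$ is small (Lemma \ref{lem:inv}). Let $\cR_j^\top:V_j\to V$ be
extension by zero nodal values, and let $\cR_j:V'\to V_j'$ be its dual.

A \emph{partition of unity} is a family of functions $\chi_j:\overline D\to[0,1]$,
independent of $k$ and $h$, such that $\sum_j\chi_j=1$ and $\chi_j$ vanishes on
$\Gamma_j$ and outside $\overline{D_j}$. Thus our weights never depend on $x_3$. They
may be discontinuous, and we measure this by
\[
M:=1+h^{-1}\max_{j}\ \max_{\text{elements }\tau}\ \operatorname{osc}_\tau\chi_j .
\]
We always have $M\le1+1/h$, and $M$ is bounded if the $\chi_j$ are Lipschitz. We write
$\chi_j\circ v\in V$ for the function with nodal values $\chi_jv$. The ORAS
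preconditioner and its error propagation operator are
\[
\mathcal B^{-1}F=\sum_j\chi_j\circ(\cA_j^{-1}\cR_jF),\qquad
\cE=I-\mathcal B^{-1}\cA .
\]
If $e^0$ is the initial error, then the error after $n$ steps of GMRES is $Q(\cE)e^0$
for some polynomial $Q$ of degree at most $n$ with $Q(1)=1$. This holds for left and
right preconditioning, in any inner product, and with or without restarts.

\subsection{Related previous work}

The theory in \cite{GGGLS} gives sufficient conditions, in terms of
impedance-to-impedance maps, for a power of the PDE-level Schwarz operator to be a
contraction on strips. By \cite{GGS}, ORAS inherits this property as $h\to0$ with $k$
fixed. This framework has recently been carried over to Maxwell's equations
\cite{CGSY}. Lafontaine and Spence \cite{LaSp} proved $k$-independent power
contractivity for a model problem with two subdomains and large overlap. They also
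showed that, for many strips, the norms of the relevant composite maps are
asymptotically at least one. That is an obstacle to verifying the sufficient
conditions, but it is not a lower bound for GMRES.

Positive results for general or checkerboard decompositions concern other methods. The
symmetrised version of ORAS is $k$-robust if the equation has enough absorption
\cite{GSZ,GGS21}. With perfectly matched layers in place of all impedance conditions,
the PDE-level iteration on an $N_1\times N_2$ checkerboard has error
$\mathcal O(k^{-\infty})$ after $N_1+N_2-1$ steps, in any dimension
\cite[Theorem 1.4]{PML}. Fourier analysis on strips is reviewed in \cite{GaZh}, and
the influence of the partition of unity is discussed in \cite{Ga,BCNT}. We know of no
earlier proof that ORAS-preconditioned GMRES fails to be $k$-robust for the interior
impedance problem on a fixed overlapping decomposition.

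We use several classical ideas: Gaussian beams \cite{Ra}, discrete plane waves
\cite{Ai}, the expansion of traces over closed walks in a graph \cite{KoSm}, and the
fact that GMRES is slow when the spectrum surrounds the origin (see, e.g.,
\cite{TrEm}). The variational form \eqref{eq:T} of an ORAS step is taken from
\cite{GGS}.

\subsection{The main results of this paper}

\begin{definition}[Stagnation]\label{def:stag}
Fix the decomposition, the partition of unity, $\beta$ and $p$. We say that ORAS
\emph{stagnates for order $n_*(k,h)$ steps} if there exist $c,k_0>0$ with the
following property. Whenever $k\ge k_0$ and $hk\le c$, there is
$e^0\in V\setminus\{0\}$ such that
\begin{equation}\label{eq:stag}
\|Q(\cE)e^0\|_{L^2(\Omega)}\ \ge\ c\max_{|z-1|\le c}|Q(z)|\ \|e^0\|_{L^2(\Omega)}
\end{equation}
for every polynomial $Q$ of degree at most $c\,n_*(k,h)$.
\end{definition}

For $n\le c\,n_*$, \eqref{eq:stag} shows that the relative error of GMRES is at least
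$c$. It also shows that the relative error of the stationary iteration, for which
$Q(z)=z^n$, is at least $c(1+c)^n$.

To describe our first result, let $q\ge4$ be even. Cut $D=(0,N_1q)\times(0,N_2q)$ into
squares of side $q$, and move each interior side of each square outwards by $1$ to
obtain the $D_j$. A \emph{profile} is a function $\chi:[0,1]\to[0,1]$ with $\chi(0)=0$
and $\chi(1-x)=1-\chi(x)$ for $x\ne1/2$. In one dimension, on the overlap $[m-1,m+1]$
around a cut point $m$, give the weight $\chi((x-m+1)/2)$ to the right-hand interval
and the remaining weight to the left-hand one. The $\chi_j$ are the tensor products of
these weights. The original weights of \cite{CaSa} correspond to a step at $1/2$. Let
\begin{equation}\label{eq:alpha}
\alpha(x):=\chi(2x)\chi(x)+\big(1-\chi(2x)\big)\chi(x+\tfrac12),\qquad 0<x<\tfrac12 .
\end{equation}

\begin{theorem}[Checkerboards]\label{thm:cb}
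Let $q\ge4$ be even, and suppose that either

(a) $\chi$ vanishes on $[0,x_*]$ for some $x_*>1/3$, or

(b) $\chi$ is Lipschitz and $\alpha\not\equiv1/2$.

\noindent There exists $H_0=H_0(q,\chi)$ such that, if $H/\beta\ge H_0$, then for all
$N_1,N_2\ge2$ and $p\ge1$, ORAS stagnates for order $k^{1/3}/\log(1+M)$ steps in case
(a), and for order $\log k$ steps in case (b).
\end{theorem}

\begin{theorem}[Three subdomains, general weights]\label{thm:three}
Let $D=(0,6)^2$ and
\[
D_1=(0,6)\times(2,6),\qquad D_2=(0,3)\times(0,4),\qquad D_3=(1,6)\times(0,4).
\]
There is an absolute constant $H_0$ such that, if $H/\beta\ge H_0$, then for every
$p\ge1$ and every Lipschitz partition of unity, ORAS stagnates for order $\log k$
steps. If also each $\chi_j$ vanishes in a neighbourhood of $\Gamma_j$, then ORAS
stagnates for order $k^{1/3}$ steps.
\end{theorem}

\noindent$\bullet$ The threshold in Theorem \ref{thm:cb} does not depend on $N_1,N_2$.
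Take $\beta=1$, $N_1=N_2=N$ and $H=Nq$, and rescale. The theorem then applies to the
\emph{interior impedance problem on the unit cube}, cut into $N\times N$ equal columns,
for every fixed $N\ge\max\{2,H_0/q\}$. For small $\beta$ it applies to a cube cut into
$2\times2$ columns.

\smallskip
\noindent$\bullet$ Case (a) includes the $0$--$1$ weights, for which the bound is
$k^{1/3}/\log(1/h)$, and their smoothings over a sufficiently thin fixed layer, for
which it is $k^{1/3}$. Case (b) includes every $C^1$ profile with
$\chi'(0)\ne\chi'(1/2)$, because $\alpha'(0)=\chi'(1/2)-\chi'(0)$. The linear profile
has $\alpha\equiv1/2$, so Theorem \ref{thm:cb} says nothing about it. Theorem
\ref{thm:three} has no such exception.

\smallskip
\noindent$\bullet$ The results are asymptotic and concern specially chosen initial
errors. The thresholds $H_0$ and $k_0$ given by the proofs are large, and we have not
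computed them, so there is no conflict with published experiments. We make no claim
about 2-d problems or about nearly cubic subdomains with $\beta=1$, and we do not
claim that the growth rates are sharp.

\medskip
\noindent{\bf Organisation of paper.} In \S\ref{sec:red} we reduce ORAS to the
cross-section $D$. In \S\ref{sec:rays} we associate a finite matrix with a family of
rays, state a criterion for stagnation in terms of its spectral radius (Theorem
\ref{thm:crit}), and deduce Theorems \ref{thm:cb} and \ref{thm:three}. The criterion
is proved in \S\ref{sec:proof}.

\section{Reduction of ORAS to the cross-section}\label{sec:red}

\begin{notation}
The constants $c,C>0$, and those implied by $\lesssim$, $\sim$ and $\mathcal O$, may
depend on the fixed data of the problem. They do not depend on $k$, $h$, the iteration
number, or the parameter $\Lambda$ of \S\ref{sec:proof}. We write $o(1)$ for a
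quantity that tends to zero as $k\to\infty$ and $hk\to0$, and we always take $k$ large
and $hk$ small. We set $\|v\|_{1,k}^2=\|\nabla v\|_{L^2}^2+k^2\|v\|^2_{L^2}$.
\end{notation}

\subsection{Discrete plane waves}

\begin{lemma}\label{lem:pw}
For complex $\xi$ with $|h\xi|$ small there is a continuous piecewise polynomial
$\psi_\xi$ of degree at most $p$ on the mesh $h\Z$, holomorphic in $\xi$, such that
\[
\psi_\xi(0)=1,\qquad\psi_\xi(x+h)=\re^{\ri\xi h}\psi_\xi(x),\qquad
\psi_{-\xi}(x)=\psi_\xi(-x),
\]
and $|\psi_\xi|\lesssim1$, $|\psi_\xi'|\lesssim|\xi|$ on $[0,h]$. For all mesh points
$x_-<x_+$ and all finite element functions $v$,
\begin{equation}\label{eq:pw}
\int_{x_-}^{x_+}\big(\psi_\xi'\overline{v'}-\mu_h(\xi)\psi_\xi\overline v\big)
=\ri\nu_h(\xi)\big[\psi_\xi\overline v\big]_{x_-}^{x_+}.
\end{equation}
Here $\mu_h(\xi)=h^{-2}\mu(h\xi)$ and $\nu_h(\xi)=h^{-1}\nu(h\xi)$, where
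$\mu(\xi)=\xi^2+\mathcal O(\xi^4)$ is even, $\nu(\xi)=\xi+\mathcal O(\xi^3)$ is odd,
and both are holomorphic with real Taylor coefficients.
\end{lemma}

\begin{proof}
By scaling, take $h=1$. For small $\mu$ and given $u(0),u(1)$, there is a unique
polynomial $u$ of degree at most $p$ such that
$\int_0^1(u'\overline{v'}-\mu u\overline v)=0$ for all such polynomials $v$ vanishing
at $0$ and $1$. It is holomorphic in $\mu$, and is linear in $x$ when $\mu=0$. For
general $v$,
\begin{equation}\label{eq:cond}
\int_0^1(u'\overline{v'}-\mu u\overline v)
=\big(Au(0)-Bu(1)\big)\overline{v(0)}+\big(Au(1)-Bu(0)\big)\overline{v(1)},
\end{equation}
where $A=1-\mu/3+\mathcal O(\mu^2)$ and $B=1+\mu/6+\mathcal O(\mu^2)$. Define
$\mu(\xi)$ by $A/B=\cos\xi$, give $\psi_\xi$ the value $\re^{\ri\xi m}$ at $m\in\Z$,
and set $\nu=B\sin\xi$. Then \eqref{eq:cond} gives \eqref{eq:pw} on each element.
\end{proof}

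\begin{lemma}\label{lem:inv}
If $hk$ is small, then $\cA$ and all the $\cA_j$ are invertible.
\end{lemma}

\begin{proof}
After multiplication by the inverse mass matrix, each of these operators is a
Kronecker sum of three one-dimensional impedance operators, minus $k^2$. An eigenpair
$(\mu,u)$ of a one-dimensional operator has $\Re\mu\ge0$ and $\Im\mu\le0$, and
$\Im\mu=0$ only if $u$ vanishes at both endpoints. Singularity would therefore give
such an eigenpair with $0\le\mu\le k^2$ and $u=0$ at the endpoints. Since $B\ne0$,
\eqref{eq:cond} then shows, element by element, that $u=0$.
\end{proof}

\subsection{Separating the axial variable}

For $0<\sigma<1/2$, let $c_\sigma=\sqrt{1-\sigma^2}$ and
\begin{equation}\label{eq:d}
d(\sigma):=\frac{c_\sigma}{\sigma H}\log\frac{c_\sigma+\beta}{|c_\sigma-\beta|}>0 .
\end{equation}
The parameter $\sigma$ will be the sine of the angle between our waves and the
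$x_3$-axis.

\begin{lemma}\label{lem:axial}
Fix $\sigma\in(0,1/2)$. There are a non-zero finite element function $Z$ on $(0,H)$
and $\lambda\in\mathbb C$ with
\begin{equation}\label{eq:lambda}
\Re\lambda=k^2(\sigma^2+o(1)),\qquad\Im\lambda=2k(\sigma d(\sigma)+o(1)),
\end{equation}
such that, for all finite element functions $v$ on $(0,H)$,
\[
\int_0^HZ'\overline{v'}-\ri\beta k\big(Z\overline v(0)+Z\overline v(H)\big)
=(k^2-\lambda)\int_0^HZ\overline v .
\]
\end{lemma}

\begin{proof}
Let $\varrho(\eta)=(\nu_h(\eta)-\beta k)/(\nu_h(\eta)+\beta k)$. By \eqref{eq:pw}, the
equation holds with $Z=\varrho\psi_\eta+\psi_{-\eta}$ and $\lambda=k^2-\mu_h(\eta)$,
provided that $\varrho^2\re^{2\ri\eta H}=1$. Let $m$ be an integer nearest to
$c_\sigma kH/\pi$. On any disc of fixed radius about $\pi m/H$ we have
$\varrho=(c_\sigma-\beta)/(c_\sigma+\beta)+o(1)$ and $\varrho'=\mathcal O(1/k)$. So
$\eta\mapsto\pi m/H+(\ri/2H)\log\varrho(\eta)^2$ is a contraction of a large enough
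disc of this kind. Its fixed point satisfies $\Re\eta=c_\sigma k+\mathcal O(1)$ and
$\Im\eta=-\sigma d/c_\sigma+o(1)$, and \eqref{eq:lambda} follows.
\end{proof}

It follows that $a_\Omega(u\otimes Z,v\otimes Y)=a(u,v)\int_0^HZ\overline Y$, where
\[
a(u,v):=\int_D(\nabla u\cdot\overline{\nabla v}-\lambda u\overline v)
-\ri k\int_{\partial D}u\overline v .
\]
The same holds on $\Omega_j$, with the corresponding form $a_j$ on $D_j$. Since the
weights do not depend on $x_3$, the operator $\cE$ acts on functions $u\otimes Z$ as
the two-dimensional ORAS error operator for $a$ and the $a_j$. It is therefore enough
to prove \eqref{eq:stag} for that operator. \emph{From now on
$V,V_j,\cA,\cA_j,\cR_j$ and $\cE$ denote the two-dimensional objects.}

Since $\Im\lambda\sim k$, taking real and imaginary parts gives
$k^{-1}\|u\|_{1,k}^2+k\|u\|^2_{L^2(\partial D_j)}\lesssim|a_j(u,u)|$. Hence, for
$u\in V_j$,
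\begin{align}
|a_j(u,v)|\le K\|v\|_{1,k}\ \ \forall v\in V_j
&\quad\Longrightarrow\quad\|u\|_{1,k}\lesssim kK,\label{eq:st1}\\
|a_j(u,v)|\le K\|v\|_{L^2(\partial D_j)}\ \ \forall v\in V_j
&\quad\Longrightarrow\quad\|u\|_{1,k}\lesssim K.\label{eq:st2}
\end{align}

\subsection{The error propagation operator}

For $u=(u_j)\in\prod_jV_j$, let $\cJ u=\sum_j\chi_j\circ u_j$ and
$(\cT u)_j=(\cJ u)|_{D_j}-\cA_j^{-1}\cR_j\cA\cJ u$. Then $\cE\cJ=\cJ\cT$, and
\begin{equation}\label{eq:T}
a_j((\cT u)_j,v)=b_j(\cJ u,v)\quad\text{for all }v\in V_j,\qquad
b_j(e,v):=a_j(e,v)-a(e,\cR_j^\top v).
\end{equation}
Note that $b_j(e,v)=0$ if $v$ vanishes on $\Gamma_j$. Let $\W$ be the space of those
$u$ for which $a_j(u_j,v)=0$ whenever $v\in V_j$ vanishes on $\partial D_j$. We equip
it with the norm
\[
\|u\|_\W:=\max_j\|u_j\|_{1,k}+k^{1/2}g(u),
\]
where $g(u)$ is the smallest number such that
$|a_j(u_j,v)|\le g(u)\|v\|_{L^2(\partial D_j)}$ for all $j$ and all $v\in V_j$
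vanishing on $\Gamma_j$. Thus $g(u)$ measures the defect in the boundary condition on
$\partial D$.

\begin{lemma}\label{lem:T}
$\cT$ maps $\W$ into $\W$, with $\|\cT u\|_\W\lesssim M\|u\|_\W$. Also
$\|\cJ u\|_{L^2}\lesssim k^{-1}\max_j\|u_j\|_{1,k}$.
\end{lemma}

\begin{proof}
Nodal multiplication by $\chi_\ell$ is bounded in $L^2$, which gives the last claim.
On each element $\chi_\ell$ differs from a constant by at most $Mh$, so inverse
estimates give $\|\cJ u\|_{1,k}\lesssim M\|u\|_\W$. By \eqref{eq:T}, $\cT u\in\W$ and
$g(\cT u)=0$. By \eqref{eq:st1}, it remains to show that, for $v\in V_j$ and
$\widetilde v=\cR_j^\top v$,
\begin{equation}\label{eq:res}
|a(\cJ u,\widetilde v)|\lesssim Mk^{-1}\|u\|_\W\|v\|_{1,k}.
\end{equation}
We use the trace bound $\|v\|_{L^2(L)}\lesssim k^{-1/2}\|v\|_{1,k}$, valid for
axis-parallel segments $L$ in a fixed rectangle. Write
\[
a(\cJ u,\widetilde v)=\sum_\ell a_\ell(u_\ell,\chi_\ell\circ\widetilde v)
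+\sum_\ell\big[a(\chi_\ell\circ u_\ell,\widetilde v)
-a_\ell(u_\ell,\chi_\ell\circ\widetilde v)\big].
\]
The first sum is $\lesssim g(u)\|v\|_{L^2(\partial D_j)}\lesssim
g(u)k^{-1/2}\|v\|_{1,k}$. Since $\chi_\ell=0$ on $\Gamma_\ell$, each bracket is a sum
of commutators over the elements $\tau\subset D_\ell$. Such a commutator is unchanged
when a constant is subtracted from $\chi_\ell$. By inverse estimates it is therefore
\[
\lesssim M\big(\|u_\ell\|_{L^2(\tau)}\|\widetilde v\|_{1,k,\tau}
+\|u_\ell\|_{1,k,\tau}\|\widetilde v\|_{L^2(\tau)}\big).
\]
The sum over $\tau\subset D_j$ satisfies the bound in \eqref{eq:res}. The other
elements that contribute lie in a layer $\Sigma$ of width $h$ around $D_j$, where
\[
\|\widetilde v\|_{L^2(\Sigma)}+h\|\widetilde v\|_{1,k,\Sigma}
\lesssim(h/k)^{1/2}\|v\|_{1,k},\qquad
\|u_\ell\|_{L^2(\Sigma\cap D_\ell)}\lesssim(h/k)^{1/2}\|u_\ell\|_{1,k}.
\]
Since $hk\le1$, \eqref{eq:res} follows.
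\end{proof}

\section{A criterion for stagnation, and its applications}\label{sec:rays}

\subsection{The ray matrix}

Fix $\kappa\in\{1,2\}$ and $s\in\mathbb R\setminus\Z$. A \emph{ray} is a directed line
of the form
\[
\varsigma_2x_2-\kappa\varsigma_1x_1=s+2m,\quad\text{with direction }
(\varsigma_1,\kappa\varsigma_2),\qquad\varsigma_1,\varsigma_2\in\{\pm1\},\ m\in\Z .
\]
The rays are the images of the \emph{base ray} $x_2=\kappa x_1+s$ under the group
$\mathcal G$ generated by reflections in the lattice lines $x_1\in\Z$ and $x_2\in\Z$.
Since $s\notin\Z$, the rays miss $\Z^2$, and no line is a ray in both directions.

The lattice lines cut the rays into \emph{segments}, whose endpoints we call
\emph{crossings}. Exactly two rays pass through each crossing, and they are mirror
images of each other. If the segment $\gamma$ starts at $P$, we write $\gamma'$ for the
preceding segment on the same ray, and $\gamma''$ for the mirror image of $\gamma'$ in
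the lattice line through $P$. Thus $\gamma''$ ends at $P$ and lies in the same lattice
square as $\gamma$.

An \emph{amplitude vector} $X$ has one entry $X_{j,\gamma}\in\mathbb C$ for each $j$
and each segment $\gamma\subset D_j$. Given $\rho=(\rho_1,\rho_2)$, let
$\rho_P=\rho_i$ if $P$ lies on a line $x_i\in\Z$. The \emph{ray matrix} $S=S(\rho)$ is
defined, for $\gamma$ starting at $P$, by
\begin{equation}\label{eq:S}
(SX)_{j,\gamma}=
\begin{cases}
X_{j,\gamma'}, & P\in D_j,\\
\widehat X_{\gamma'}+\rho_P\big(X_{j,\gamma''}-\widehat X_{\gamma''}\big), & P\in\Gamma_j,\\
\rho_PX_{j,\gamma''}, & P\in\partial D.
\end{cases}
\end{equation}
Here $\widehat X_\gamma:=\sum_\ell\chi_\ell(P)X_{\ell,\gamma}$, and similarly for
$\gamma'$ and $\gamma''$. Only those $\ell$ with $P\in D_\ell$ contribute to these sums.

Let $S_0$ be $S$ with the terms $\widehat X$ deleted. It is a permutation matrix with
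weights $1$ or $\rho_P$, and each of its cycles contains a reflection. For $|t|\le1$
and $|\rho_1|,|\rho_2|<1$ we can therefore define
\begin{equation}\label{eq:Tsym}
T(t,\rho):=(I-tS_0)^{-1}G,\qquad
(GX)_{j,\gamma}:=
\begin{cases}
\widehat X_\gamma-\rho_Pt\widehat X_{\gamma''},&P\in\Gamma_j,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
In \S\ref{sec:proof} we show that $T$ describes one ORAS step for beams along the rays,
with propagation factor $t$ per segment and reflection coefficients $\rho$.

\begin{lemma}\label{lem:S}
(i) $TX=X$ if and only if $tSX=X$.

(ii) If $\rho_1\rho_2\ne0$, then $S(\rho)^{-1}$ is the ray matrix of the reversed rays
with coefficients $(1/\rho_1,1/\rho_2)$. Moreover $|\det S|$ is a product of factors
$1$, $|\rho_1|$ or $|\rho_2|$, one for each row.
\end{lemma}

\begin{proof}
(i) Each of the two equations contains the relations
$X_{\ell,\gamma}=tX_{\ell,\gamma'}$ for $P\in D_\ell$. These imply
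$\widehat X_\gamma=t\widehat X_{\gamma'}$, and then the remaining relations coincide.

(ii) If $Y=SX$, then the middle line of \eqref{eq:S} reads
$Y_{j,\gamma}-\widehat Y_\gamma=\rho_P(X_{j,\gamma''}-\widehat X_{\gamma''})$. In this
form all three lines are preserved when incoming and outgoing segments are exchanged
and $\rho_P$ is inverted. After permuting rows and columns, $S$ is block diagonal with
one block per crossing. Each block is triangular, with diagonal entries $1$ or $\rho_P$.
\end{proof}

\subsection{The criterion}

Let $\theta=(1,\kappa)/\sqrt{1+\kappa^2}$ and, for $0<\sigma<1/2$, let
\[
\rho_i(\sigma):=\frac{\sigma\theta_i-1}{\sigma\theta_i+1},\qquad
r(\sigma):=\exp\Big(-\frac{\sqrt{1+\kappa^2}}{1+\kappa}\,d(\sigma)\Big).
\]
We write $\spr$ for the spectral radius.

\begin{theorem}[Criterion for stagnation]\label{thm:crit}
Suppose that, for some $\kappa$, $s$ and $\sigma$,
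\begin{equation}\label{eq:crit}
r(\sigma)\,\spr S(\rho(\sigma))>1 .
\end{equation}

(a) If all the $\chi_\ell$ are constant near each crossing on $\bigcup_j\Gamma_j$,
then ORAS stagnates for order $k^{1/3}/\log(1+M)$ steps.

(b) If all the $\chi_\ell$ are Lipschitz, then ORAS stagnates for order $\log k$ steps.
\end{theorem}

The proof is postponed to \S\ref{sec:proof}. By \eqref{eq:d},
\begin{equation}\label{eq:rlow}
r(\sigma)\ge\exp(-C_\sigma\beta/H),
\end{equation}
with $C_\sigma$ depending only on $\sigma$. To apply the criterion for large $H/\beta$,
it is therefore enough to show that $\spr S(\rho(\sigma))>1$ for one $\sigma$.

\subsection{Proof of Theorem \ref{thm:cb} assuming Theorem \ref{thm:crit}}

In this subsection the constants $C$ are absolute. In case (a) let $x_0=1/6$, so that
$\alpha(x_0)=1$. In case (b) choose $x_0\ne1/4$ with $\alpha(x_0)\ne1/2$. Write
$\alpha=\alpha(x_0)$.

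There are $m_\times=(N_1-1)(N_2-1)$ \emph{cross squares}, of side $2$, in which four
subdomains overlap. Take $\kappa=2$ and $s=1-4x_0$. Since $q$ is even, the rays look
the same in every cross square. In each one they form two closed billiard orbits, of
$12$ segments each, which are mirror images of each other. With the square rescaled to
$[0,1]^2$, one of these orbits meets the boundary successively at
\begin{equation}\label{eq:orbit}
(0,1-2x_0),\ \ (x_0,1),\ \ (x_0+\tfrac12,0),\ \ (1,1-2x_0),\ \ (1-x_0,1),\ \
(\tfrac12-x_0,0).
\end{equation}
In case (a), $\chi$ is constant near each of $0,\frac16,\frac13,\frac23,\frac56,1$.
So the weights are constant near every crossing on $\bigcup_j\Gamma_j$.

\begin{lemma}\label{lem:trace}
$\tr S^{12}=24m_\times\rho_1^2\rho_2^4\,\alpha^2$ and
$\tr S^{-12}=24m_\times\rho_1^{-2}\rho_2^{-4}(1-\alpha)^2$.
\end{lemma}

\begin{proof}
The first trace is a sum over closed walks of $12$ segments which, at each crossing,
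either go straight on or reflect. Such a walk travels a total distance $4$
horizontally and $8$ vertically. By \eqref{eq:S}, a coordinate can change from
increasing to decreasing only at an upper end of a subdomain, and from decreasing to
increasing only at a lower end. If an upper end lies above a lower end, then either
they bound the same overlap, or they are at least $q+1\ge5$ apart. Hence the walk is
one of the two billiard orbits in a cross square. Each orbit is counted $12$ times.

In a cross square a segment carries four amplitudes, which we order as SW, SE, NE, NW.
The matrix of a reflection at $P$ is $X\mapsto\rho_P(\Pi_PX-\widehat X\mathbf 1)$,
where $\Pi_P$ replaces by $\widehat X$ the entries of the two subdomains containing
$P$. This matrix annihilates $\mathbf 1=(1,1,1,1)$. Thus the contribution of an orbit
is $\rho_1^2\rho_2^4$ times the trace of the product of the $\Pi_P$ on
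$\mathbb C^4/\mathbb C\mathbf 1$.

After consecutive reflections at the top and the bottom, every vector is a multiple of
$(0,0,1,1)$ modulo $\mathbf 1$. Let $y=\chi(1-2x_0)$. The first reflection in
\eqref{eq:orbit} maps $(0,0,1,1)$ to $(y,0,1,y)$. After the next two, the northern
entries equal $\chi(x_0)+(1-\chi(x_0))y$ and the southern entries equal
$(1-\chi(x_0+\frac12))y$. The difference is $\alpha$. The second half of the orbit is
the mirror image of the first, so the trace is $\alpha^2$. By symmetry the other orbit
gives the same value.

By Lemma \ref{lem:S}(ii), the same argument applies to $S^{-1}$ with the orbits
reversed. The factor for half an orbit is then
$(1-y)\chi(1-x_0)+y\chi(\frac12-x_0)=1-\alpha$.
\end{proof}

Now let $S=S(\rho(\sigma))$ with $\sigma\le1/3$, so that $1/2\le|\rho_i|<1$ and
$1-|\rho_i|\le2\sigma$. The dimension of $S$ is at most $Cq^2m_\times$. The absolute
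row sums of $S^{\pm1}$ are at most $5$, so the eigenvalues $\zeta$ of $S$ satisfy
$1/5\le|\zeta|\le5$. Since $S$ is real,
\begin{align*}
|\tr S^{12}-\tr S^{-12}|
&=\Big|\sum_\zeta\big(\zeta^{12}-\overline\zeta{}^{\,-12}\big)\Big|
\le C\sum_\zeta\big|\log|\zeta|\big|\\
&=C\Big(2\sum_\zeta\log^+|\zeta|-\log|\det S|\Big)
\le Cq^2m_\times\big(\log^+\spr S+\sigma\big),
\end{align*}
where the last step uses Lemma \ref{lem:S}(ii). By Lemma \ref{lem:trace}, the
left-hand side is at least $24m_\times(|2\alpha-1|-C\sigma)$. So for some $\sigma$
depending only on $q$ and $\alpha$,
\[
\log\spr S(\rho(\sigma))\ \ge\ |2\alpha-1|/(Cq^2)\qquad\text{for all }N_1,N_2\ge2 .
\]
By \eqref{eq:rlow}, \eqref{eq:crit} holds when $H/\beta\ge H_0(q,\chi)$, and Theorem
\ref{thm:crit} gives the result. \qed

\subsection{Proof of Theorem \ref{thm:three} assuming Theorem \ref{thm:crit}}

The triple overlap is the square $K=(1,3)\times(2,4)$. The rest of the pairwise
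overlaps consists of three \emph{arms}, attached to the west, east and south sides of
$K$, of lengths $1$, $3$ and $2$.

Take $\kappa=1$ and $s=1+s'$ with $s'>0$ small. The rays in $K$ form two thin orbits
along its diagonals. They meet $\partial K$ only near the corners, each time first on
a horizontal side and then on a vertical side. At each corner, two of the three weights
vanish. Hence $\chi_1=1$ at the upper corners, $\chi_2=1$ at the lower left corner and
$\chi_3=1$ at the lower right corner. At points of $\bigcup_j\Gamma_j$ outside
$\overline K$, only one weight is non-zero. So, as $s',\sigma\to0$, the matrix
$S(\rho(\sigma))$ converges to a matrix $S_*$ that has $\rho_1=\rho_2=-1$ and does not
depend on the partition of unity. If each $\chi_j$ vanishes near $\Gamma_j$, then for
small $s'$ the weights are constant near each crossing on $\bigcup_j\Gamma_j$. By
\eqref{eq:rlow}, Theorem \ref{thm:crit} and continuity of the spectral radius, it
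suffices to show that $\spr S_*>1$.

The vectors $X$ that do not depend on $j$ form an invariant subspace of $S_*$. It is
therefore enough to solve $X=tS_*X$ non-trivially in the quotient, for some
$0<|t|<1$. The quotient is described by the differences $X_1-X_2$, $X_1-X_3$ and
$X_2-X_3$. These continue into the west, east and south arms respectively, where they
change sign at each reflection. Long and short segments alternate along a ray. After
multiplying the amplitudes on short segments by $t$, each long segment contributes a
factor $t^2$ and each short one a factor $1$. A passage across $K$ then contributes
$\zeta:=t^4$.

Let $W=X_1-X_2$ and $E=X_1-X_3$, with superscripts $u$ and $l$ for the upper and lower
corners. Let $L=X_2-X_3$ at the lower left corner and $R=X_3-X_2$ at the lower right
corner. The subscripts ``in'' and ``out'' denote values entering and leaving $K$.

At the lower left corner, the first reflection negates $W$ and exchanges $L$ with the
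south arm. The second negates $L$ and exchanges $W$ with the west arm. At the upper
right corner, the first reflection negates $W$ and $E$. The second negates $W$ and
exchanges $E$ with the east arm. Since $E=W+L$ in $K$, we obtain the first row below;
the second row is its mirror image:
\begin{align*}
E^u_{\rm out}&=-\zeta(W^l_{\rm in}-L_{\rm in}),&
W^l_{\rm out}&=-\zeta^2W^l_{\rm in},&
L_{\rm out}&=\zeta E^u_{\rm in}-\zeta^2W^l_{\rm in},\\
W^u_{\rm out}&=-\zeta(E^l_{\rm in}-R_{\rm in}),&
E^l_{\rm out}&=-\zeta^2E^l_{\rm in},&
R_{\rm out}&=\zeta W^u_{\rm in}-\zeta^2E^l_{\rm in}.
\end{align*}
A ray entering the west or east arm returns at the other corner of the same side,
after two or four reflections respectively. A ray entering the south arm returns at the
same corner after three reflections. Thus
\[
W^{u/l}_{\rm in}=\zeta W^{l/u}_{\rm out},\qquad
E^{u/l}_{\rm in}=\zeta^3E^{l/u}_{\rm out},\qquad
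L_{\rm in}=-\zeta^2L_{\rm out},\qquad R_{\rm in}=-\zeta^2R_{\rm out}.
\]
With $\tau=\zeta^2$ these give $L_{\rm in}=\tau^2W^l_{\rm in}+\tau^4E^l_{\rm in}$ and
$R_{\rm in}=\tau^3W^l_{\rm in}+\tau^2E^l_{\rm in}$, and the system reduces to
\[
\begin{pmatrix}1-\tau^4&\tau(1-\tau^2)\\ \tau^2(1-\tau^2)&1-\tau^6\end{pmatrix}
\begin{pmatrix}W^l_{\rm in}\\E^l_{\rm in}\end{pmatrix}=0 .
\]
The determinant is $(1-\tau^2)^2\tau^3(y^3-y-1)$, where $y=\tau+1/\tau$. The cubic has
discriminant $-23$, and so has a non-real root. One of the two corresponding values of
$\tau$ satisfies $0<|\tau|<1$, as required. \qed

\begin{remark}[Why triple overlaps are needed]
Suppose that, at each crossing $P\in\bigcup_j\Gamma_j$, all subdomains containing $P$
have equal weight. This is automatic if no three subdomains overlap, as for the strips
in \cite{GGS}. On a segment adjacent to $P$, the sum of the squared deviations of the
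$X_{j,\gamma}$ from their mean equals
$\sum_{\ell:P\in D_\ell}|X_{\ell,\gamma}-\widehat X_\gamma|^2$ plus a non-negative
quadratic form in the remaining differences $X_{j,\gamma}-\widehat X_\gamma$. By
\eqref{eq:S}, the first part is transmitted unchanged and the second is multiplied by
$|\rho_P|^2$. Hence $\spr S\le1$, and \eqref{eq:crit} never holds.
\end{remark}

\section{Proof of Theorem \ref{thm:crit} via discrete beams}\label{sec:proof}

The function $\sigma\mapsto\det(I-r(\sigma)^2S\otimes S)$, with $S=S(\rho(\sigma))$,
is real analytic on $(0,1/2)$. It tends to $1$ as $\sigma\to0$, so its zeros are
isolated. Since $S$ is real, it vanishes whenever $S$ has an eigenvalue of modulus
$1/r(\sigma)$. Condition \eqref{eq:crit} is open, so after a small change of $\sigma$
we may assume that there is no such eigenvalue. We fix this $\sigma$ and write
$r=r(\sigma)$. By Lemma \ref{lem:S}(i),
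\begin{equation}\label{eq:pole}
I-T(t,\rho(\sigma))\ \text{ is invertible for $|t|=r$, and singular for some $|t|<r$.}
\end{equation}

\paragraph{Outline of the proof.}
We superpose plane waves for which $t$ runs many times round the circle $|t|=r$, up to
small errors. The result is a beam that avoids the corners of the subdomains (Lemma
\ref{lem:beam}), and ORAS acts on such beams through $T$ (Lemma \ref{lem:shadow}). By
\eqref{eq:pole} and Cauchy's theorem, $Q(T)$ cannot then be small on average unless $Q$
is small near $1$ (Lemma \ref{lem:poly}).

\subsection{Construction of the beams}

We use a parameter $\Lambda$ satisfying
\[
\Lambda\ge(\log k)^2,\qquad\eps:=\Lambda^{3/2}k^{-1/2}\le\eps_0 ,
\]
where $\eps_0$ is a sufficiently small constant. The beams will have width at most
$\eps$ and tails of size $\re^{-c\Lambda}$. Note that $h\le1/k\ll\eps$.

Consider the equations
\[
\mu_h(\xi_1)+\mu_h(\xi_2)=\lambda,\qquad\mu_h'(\xi_2)=\kappa\mu_h'(\xi_1).
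\]
The second says that the discrete group velocity is parallel to the base ray. In the
variables $\xi/k$, $\lambda/k^2$ and $hk$, this system is analytic with real
coefficients, and it is non-degenerate at $\xi/k=\sigma\theta$, $hk=0$. By the implicit
function theorem and \eqref{eq:lambda}, it has a solution $\xi^0$ with
$\Re\xi^0=k(\sigma\theta+o(1))$ and $\Im\xi^0=d(\sigma)\theta+o(1)$.

For complex $w$ with $|w-2|\le3/2$, set $\omega=\sqrt{\Lambda k}\,w$ and
$\xi_1=\xi_1^0+\omega$, and solve the first equation for $\xi_2$ near $\xi_2^0$.
Taylor expansion gives
\begin{equation}\label{eq:xi2}
\xi_2=\xi_2^0-\omega/\kappa-b_1\Lambda w^2+\mathcal O(\eps),
\end{equation}
where $b_1\sim1$ is real and positive. (The second-order coefficient has imaginary part
$\mathcal O(1/k)$, which we have absorbed into the remainder.) Define the holomorphic
functions of $w$
\[
t=\exp\Big(\ri\,\frac{\xi_1+\kappa\xi_2}{1+\kappa}\Big),\qquad
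\rho_i=\frac{\nu_h(\xi_i)-k}{\nu_h(\xi_i)+k}.
\]
With $b=\kappa b_1/(1+\kappa)$, they satisfy
\begin{equation}\label{eq:t}
t=t_0\exp\big(-\ri b\Lambda w^2+\mathcal O(\eps)\big),\qquad|t_0|=r+o(1),\qquad
\rho=\rho(\sigma)+o(1).
\end{equation}
Since $r<1$, there is $c_1\in(0,1)$ such that $|t|\le1$ on the rectangle
\[
\mathcal D:=\{1\le\Re w\le3,\ -1\le\Im w\le c_1/\Lambda\}.
\]
So $T=T(t(w),\rho(w))$ is holomorphic on $\mathcal D$, with $\|T\|\le C$. We write
$|\cdot|_\infty$ for the supremum over $\mathcal D$.

Number the segments of the base ray consecutively. For a segment $\gamma$, choose
$F\in\mathcal G$ mapping $\gamma$ to one of them, say to number $m$, and set
\[
\Psi_\gamma(x)=t^{-m}\re^{-\ri\xi_2s}\,\psi_{\xi_1}(y_1)\psi_{\xi_2}(y_2),\qquad y=Fx .
\]
Two choices of $F$ differ by a multiple of the translation by $(2,2\kappa)$, which
changes $m$ by $2+2\kappa$. So $\Psi_\gamma$ does not depend on the choice. If $F_P$ is
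the reflection in the lattice line through the starting point $P$ of $\gamma$, then
\begin{equation}\label{eq:Psi}
\Psi_{\gamma'}=t\Psi_\gamma,\qquad\Psi_{\gamma''}(x)=t\Psi_\gamma(F_Px).
\end{equation}
Let $f(w)=\re^{-\Lambda(w-2)^2}$. For $Y$ holomorphic on $\mathcal D$, define the beam
\[
B_\gamma[Y]:=\int_1^3f\,Y\,\Psi_\gamma\,dw\ \in V .
\]
We write $\langle\cdot\rangle$ for the average over $[1,3]$ with weight $f^2$, and set
\[
N_0^2:=(\Lambda k)^{-1/2}\int_1^3f^2\,dw\sim\Lambda^{-1}k^{-1/2}.
\]

\begin{lemma}[Properties of the beams]\label{lem:beam}
Let $\gamma\subset D$ and $B=B_\gamma[Y]$.

(i) We have $|B|+k^{-1}|\nabla B|\lesssim|Y|_\infty$ on $D$. At distance at least
$\eps$ from the ray containing $\gamma$, the same bound holds with an extra factor
$\re^{-c\Lambda}$.

(ii) $\|B\|_{L^2(D)}\lesssim N_0|Y|_\infty$.

(iii) For $x^*\in\gamma$, let $\mathcal N(x^*)$ be the set of mesh vertices that are
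within $4\eps$ of $x^*$ and lie on a horizontal mesh line nearest to $x^*$. If
$\mathcal N(x^*)\subset D$, then
\[
N_0\langle|Y|^2\rangle^{1/2}\lesssim
\Big(h\sum_{x\in\mathcal N(x^*)}|B(x)|^2\Big)^{1/2}+\re^{-c\Lambda}|Y|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\vartheta=y_1-(y_2-s)/\kappa$, so that $|\vartheta|$ is at least the distance from
$x$ to the ray. Then
\[
\Psi_\gamma=\re^{\ri\xi^0\cdot(y_1,y_2-s)}\,\re^{\ri\omega\vartheta}\,\Theta(w,y),
\]
where $\Theta$ is holomorphic in $w$ and $h$-periodic in $y_1$. The first factor is
independent of $w$ and has modulus $\sim1$ on $D$. For $|\Im w|\le c_1/\Lambda$ and
bounded $y_2$, \eqref{eq:xi2}, \eqref{eq:t} and Lemma \ref{lem:pw} give
$|\Theta|+k^{-1}|\nabla_y\Theta|\lesssim1$, and $|\Theta|\sim1$ at mesh vertices.

Let $J=\int_1^3fY\Theta\,\re^{\ri\omega\vartheta}dw$, so that $|J|\lesssim|Y|_\infty$.
If $|\vartheta|\ge\eps$, move the contour to $\Im w=\pm c_1/\Lambda$, with the sign of
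$\vartheta$. On the horizontal part,
$|\re^{\ri\omega\vartheta}|=\re^{-c_1\Lambda|\vartheta|/\eps}$. On the vertical parts,
$|f|\lesssim\re^{-\Lambda}$ and $|\re^{\ri\omega\vartheta}|\le\re^{-|\vartheta\,\Im w|}$.
Hence
\begin{equation}\label{eq:tail}
|J|\lesssim\re^{-c\Lambda}(1+|\vartheta|)^{-1}|Y|_\infty\qquad\text{for }
|\vartheta|\ge\eps .
\end{equation}
The gradient is treated in the same way, and (i) follows.

Now fix $y_2$ and let $y_1$ run over a translate of $h\Z$, on which $\Theta$ is
constant. The range of $\omega$ has length less than $2\pi/h$, so Parseval's identity
gives
\[
h\sum_{y_1}|J|^2=2\pi(\Lambda k)^{-1/2}\int_1^3|fY\Theta|^2\,dw .
\]
Averaging over the translates and integrating in $y_2$ gives (ii). Taking the mesh
vertices, and using \eqref{eq:tail} outside $\mathcal N(x^*)$, gives (iii).
\end{proof}

\subsection{The action of ORAS on beams}

Fix an amplitude vector $X_*$, independent of $k$, $h$ and $w$; it is chosen in Lemma
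\ref{lem:poly}. For $n\ge0$ let $X^n=T^{n+1}X_*$. By \eqref{eq:Tsym},
$X^n_{j,\gamma}=tX^n_{j,\gamma'}$ if $\gamma$ starts inside $D_j$. So by
\eqref{eq:Psi}, the product $X^n_{j,\gamma}\Psi_\gamma$ is the same for all segments
$\gamma\subset D_j$ of a given ray. Define
\[
U^n_j:=\sum_\gamma B_\gamma[X^n_{j,\gamma}],\qquad e^0:=\cJ U^0,
\]
where the sum contains one segment $\gamma\subset D_j$ from each ray that meets $D_j$.
Let
\[
\delta:=k^{1/2}\re^{-c\Lambda}\ \text{ in case (a)},\qquad
\delta:=k^{1/2}\re^{-c\Lambda}+\eps^{3/2}\ \text{ in case (b)},
\]
with $c$ as in Lemma \ref{lem:beam}.

\begin{lemma}\label{lem:shadow}
For all $n\ge0$, $\ \|\cE^ne^0-\cJ U^n\|_{L^2(D)}\le(CM)^{n+1}\delta$.
\end{lemma}

\begin{proof}
Let $\varphi_x$ be the basis function at the node $x$. Up to a constant,
$\Psi_\gamma$ is a product $\psi_{\pm\xi_1}\otimes\psi_{\pm\xi_2}$, and
$\mu_h(\xi_1)+\mu_h(\xi_2)=\lambda$. So \eqref{eq:pw} gives
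$a_j(\Psi_\gamma,\varphi_x)=0$ for $x\in D_j$, and $a(\Psi_\gamma,\varphi_x)=0$ for
$x\in D$. In particular $U^n\in\W$. For nodes $x\in\partial D_j$ we estimate
\[
\Delta_x:=a_j\big((\cT U^n-U^{n+1})_j,\varphi_x\big)
=b_j(\cJ U^n,\varphi_x)-a_j(U_j^{n+1},\varphi_x).
\]
Both $|a_j(v,\varphi_x)|$ and $|b_j(v,\varphi_x)|$ are
$\lesssim h\sup(k|v|+|\nabla v|)$, with the supremum taken over the elements that
contain $x$.

The rays cross $\partial D_j$ transversally and stay away from its corners. So if $x$
is further than $C\eps$ from all crossings on $\partial D_j$, Lemma \ref{lem:beam}(i)
gives
\begin{equation}\label{eq:far}
|\Delta_x|\le C^{n+1}hkM\re^{-c\Lambda}.
\end{equation}

Now let $x$ be within $C\eps$ of a crossing $P\in\partial D_j$, and let
$\gamma\subset D_j$ start at $P$. At the cost of an error of size \eqref{eq:far}, we
discard all beams except those on the two rays through $P$. By \eqref{eq:pw} and
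\eqref{eq:Psi}, for any numbers $Y$ and $Y''$,
\begin{equation}\label{eq:refl}
a_j(Y\Psi_\gamma+Y''\Psi_{\gamma''},\varphi_x)
=-\ri\big(\nu_h(\xi_i)+k\big)\big(Y-\rho_PtY''\big)
\int_{\partial D_j}\Psi_\gamma\varphi_x ,
\end{equation}
where $i$ is the normal direction at $P$. There are two possibilities.

If $P\in\partial D$, then $b_j(\cdot,\varphi_x)=0$. Also
$X^{m}_{j,\gamma}=\rho_PtX^{m}_{j,\gamma''}$ for all $m\ge0$, by \eqref{eq:Tsym}. So
the retained terms vanish. The same reasoning shows that
$|a_j(U_j^m,\varphi_x)|\le C^{m+1}hk\,\re^{-c\Lambda}$ at all nodes of
$\partial D_j\setminus\Gamma_j$.

If $P\in\Gamma_j$, we replace each $\chi_\ell$ in $\cJ U^n$ by $\chi_\ell(P)$. This
changes nothing in case (a), and changes $\Delta_x$ by at most $C^{n+1}hk\eps$ in case
(b). Since $x\in D$, \eqref{eq:refl} also holds with $b_j$ in place of $a_j$. The
retained terms then cancel, because by \eqref{eq:Tsym}
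\[
X^{n+1}_{j,\gamma}-\rho_PtX^{n+1}_{j,\gamma''}
=\widehat X^n_\gamma-\rho_Pt\widehat X^n_{\gamma''}.
\]

There are $\mathcal O(1/h)$ boundary nodes, of which $\mathcal O(\eps/h)$ are near
crossings, and $h\sum_{x\in\partial D_j}|v(x)|^2\lesssim\|v\|^2_{L^2(\partial D_j)}$.
By the Cauchy--Schwarz inequality, $g(U^m)\le C^{m+1}k\,\re^{-c\Lambda}$. Using also
\eqref{eq:st2}, we obtain $\|\cT U^n-U^{n+1}\|_\W\le C^{n+1}kM\delta$. Finally,
\[
\cE^ne^0-\cJ U^n=\cJ\sum_{m=0}^{n-1}\cT^{n-1-m}(\cT U^m-U^{m+1}),
\]
and the result follows from Lemma \ref{lem:T}.
\end{proof}

\subsection{A lower bound for polynomials in $T$}

For a polynomial $Q$ and a radius $r_0\in(0,1/2)$, let $Q_*=\max_{|z-1|\le r_0}|Q(z)|$.
If $\deg Q\le n$, then Cauchy's estimates show that the coefficients of $Q$ are bounded
by $C^{n+1}Q_*$, with $C$ depending on $r_0$.

\begin{lemma}\label{lem:poly}
There exist $X_*$, $r_0$ and $c>0$ such that
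$Q_*\lesssim\langle|Q(T)X_*|^2\rangle^{1/2}$ for all $Q$ of degree at most $c\Lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:pole}, $(I-T(t,\rho(\sigma)))^{-1}$ is holomorphic near $|t|=r$, but does
not extend holomorphically to $|t|<r$. Its Laurent series on this circle therefore
contains a negative power. That is, there exist $m\ge1$ and $X_*$ such that the smooth
periodic function
\[
\Phi(\phi):=(r\re^{\ri\phi})^m\big(I-T(r\re^{\ri\phi},\rho(\sigma))\big)^{-1}X_*
\]
has mean $\Phi_0\ne0$.

Let $|z-1|\le r_0$ and $w\in[1,3]$. If $r_0$ and $\eps_0$ are small, then \eqref{eq:t}
shows that $\|(z-T)^{-1}\|\lesssim1$ and
\[
t^m(z-T)^{-1}X_*=\Phi(\arg t_0-b\Lambda w^2)+\mathcal O(r_0+\eps)+o(1).
\]
One integration by parts gives $|\langle\re^{-\ri lb\Lambda w^2}\rangle|\lesssim
\Lambda^{-1/2}$, uniformly in $l\in\Z\setminus\{0\}$. Expanding $\Phi$ in its Fourier
series, we conclude that, for small $r_0$ and $\eps_0$,
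\begin{equation}\label{eq:mean}
\big|\langle t^m(z-T)^{-1}X_*\rangle\big|\ge|\Phi_0|/2 .
\end{equation}

Let $n=\deg Q$, and choose $z$ with $|Q(z)|=Q_*$. With the polynomial
$Q_z(y)=(Q(z)-Q(y))/(z-y)$, we have
\begin{equation}\label{eq:div}
Q(z)(z-T)^{-1}=(z-T)^{-1}Q(T)+Q_z(T).
\end{equation}
The matrix $Q_z(T)$ is holomorphic on $\mathcal D$, and bounded there by $C^{n+1}Q_*$.
In the integral defining $\langle t^mQ_z(T)X_*\rangle$, move the contour to
$\Im w=-y_0$, where $y_0=\min\{1,b\}/2$. On the horizontal part, \eqref{eq:t} gives
\[
|f^2t^m|\lesssim\exp(2\Lambda y_0^2-2b\Lambda y_0)\le\re^{-b\Lambda y_0}.
\]
On the vertical parts, $|f^2t^m|\le\re^{-\Lambda}$. Hence
$|\langle t^mQ_z(T)X_*\rangle|\le C^{n+1}\re^{-c\Lambda}Q_*$.

Now apply \eqref{eq:div} to $t^mX_*$ and average. By \eqref{eq:mean},
\[
Q_*\lesssim\langle|Q(T)X_*|^2\rangle^{1/2}+C^{n+1}\re^{-c\Lambda}Q_* .
\]
The last term can be absorbed when $n/\Lambda$ is small enough.
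\end{proof}

\subsection{Completion of the proof}

Let $Q(z)=\sum_{m=0}^nq_mz^m$, with $n+2\le c\Lambda$. Let $X=Q(T)TX_*$ and
$\widetilde e=\sum_mq_m\cJ U^m$, so that $\widetilde e$ is obtained by applying $\cJ$ to
the beams with amplitudes $X$. We have $|X|_\infty\le C^{n+1}Q_*$ and, by Lemma
\ref{lem:shadow},
\begin{equation}\label{eq:e1}
\|Q(\cE)e^0-\widetilde e\|_{L^2(D)}\le(CM)^{n+1}\delta\,Q_* .
\end{equation}

It remains to bound $\widetilde e$ from below. Let $P\in\bigcup_j\Gamma_j$ be a
crossing, and let $\gamma$ start or end at $P$. For $x\in\gamma$, consider the linear
functional $l_x(X)=\sum_\ell\chi_\ell(x)X_{\ell,\gamma}$. Near $P$ it depends
continuously on $x$. Since finite-dimensional spaces are closed, $l_P$ is a linear
combination of finitely many $l_x$ with $x\ne P$, and these points can be taken as
close to $P$ as we wish. So there is a compact subsegment $I$ of the interior of
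$\gamma$ such that
\begin{equation}\label{eq:obs}
|l_P(Y)|^2\lesssim\int_I|l_x(Y)|^2\,dx\qquad\text{for all amplitude vectors }Y;
\end{equation}
indeed, the left-hand side vanishes whenever the right-hand side does. We take $I$ so
close to $P$ that it meets no other ray and, in case (a), that the weights are constant
near $I$. This choice does not depend on $k$, $h$ or $\Lambda$.

Let $x^*\in I$. If $\eps_0$ is small, then Lemma \ref{lem:beam}(i) shows that on
$\mathcal N(x^*)$ the function $\widetilde e$ differs from $B_\gamma[l_{x^*}(X)]$ by
$\mathcal O(\re^{-c\Lambda}|X|_\infty)$, with a further $\mathcal O(\eps|X|_\infty)$ in
case (b). Lemma \ref{lem:beam}(iii) therefore gives
\[
N_0^2\langle|l_{x^*}(X)|^2\rangle\lesssim
h\sum_{x\in\mathcal N(x^*)}|\widetilde e(x)|^2+\delta^2|X|_\infty^2 .
\]
Integrate this over $x^*\in I$. Each mesh line is used for a set of $x^*$ of length
$\mathcal O(h)$, and the sum of $h^2|\widetilde e(x)|^2$ over all mesh vertices is
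$\lesssim\|\widetilde e\|_{L^2(D)}^2$. With \eqref{eq:obs}, we obtain
\[
N_0\langle|l_P(X)|^2\rangle^{1/2}\lesssim\|\widetilde e\|_{L^2(D)}+\delta|X|_\infty .
\]
By \eqref{eq:Tsym}, $|TX|$ is bounded by a constant times the sum of $|l_P(X)|$ over
all the pairs $(P,\gamma)$. Lemma \ref{lem:poly}, applied to the polynomial $z^2Q(z)$,
now gives
\[
N_0Q_*\lesssim\|\widetilde e\|_{L^2(D)}+C^{n+1}\delta\,Q_* .
\]
Combining this with \eqref{eq:e1},
\begin{equation}\label{eq:final}
\|Q(\cE)e^0\|_{L^2(D)}\ \ge\ \big(cN_0-(CM)^{n+1}\delta\big)Q_* .
\end{equation}
By Lemma \ref{lem:beam}(ii), $\|e^0\|_{L^2(D)}\lesssim N_0$. So $e^0\ne0$, and
\eqref{eq:stag} holds for $e^0\otimes Z$, whenever the second term in the bracket in
\eqref{eq:final} is at most half of the first.

In case (a), take $\Lambda=\eps_0^{2/3}k^{1/3}$. Then $\delta/N_0\le\exp(-ck^{1/3})$
for large $k$, and the condition holds for $1\le n\le ck^{1/3}/\log(1+M)$. (If this
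range is empty, then only constant $Q$ occur, and \eqref{eq:stag} holds for any
$e^0\neq0$.)

In case (b), take $\Lambda=(\log k)^2$. Then $M\lesssim1$ and
$\delta/N_0\lesssim\Lambda^{11/4}k^{-1/2}$, and the condition holds for $n\le c\log k$.
This proves Theorem \ref{thm:crit}. \qed

\end{document}
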